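\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{An elementary proof of the continuous-time a posteriori bounds\\
for the Uncertain Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes represent the price $V$
of a European option in the Uncertain Volatility Model by a dual problem
over Gamma fields. They also bracket $V$ by two quantities computed from a
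smooth candidate that satisfies a growth condition. We give a short,
self-contained proof of these continuous-time results. It consists of one
application of It\^o's formula, a mollification of $V$, and Fatou's lemma.
Viscosity solutions, parabolic regularity and the equivalence of weak and
strong controls are not used. We assume only that the volatility matrices
range over a nonempty compact set and that the payoff is locally Lipschitz,
with polynomial growth of itself and of its gradient. Ellipticity is not
needed, provided that the Gamma of $V$ is set to zero where $V$ has no
second-order expansion in space.
\end{abstract}

\section{Introduction}

This note concerns the price $V$ of a European option in the Uncertain
Volatility Model (UVM) \cite{ALP95,GV02}. This is the largest discounted
expected payoff $J$ that can be obtained by steering the volatility matrix
within a compact set $A$. In practice one only has an approximation $v$ of
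$V$, and one wants bounds on $V$ that are computed from $v$.

Such bounds were obtained by Abbas-Turki, Chassagneux, Lemor, Loeper and
Sananes \cite{source}. To a matrix field $\Gamma$ they attach the value
$\mathcal D(\Gamma)$ of a penalized control problem. To a smooth candidate
$v$, subject to a growth condition, they attach its Gamma field $\Gamma_v$,
a feedback control $\alpha^v$, and a correction $\varepsilon(v)$ built from
the residual of the Black-Scholes-Barenblatt (BSB) equation. Their main
result \cite[Propositions~3.1--3.3]{source} is
\begin{equation}\label{eq:main}
V=\inf_\Gamma\mathcal D(\Gamma)=\mathcal D(\Gamma_V),
\qquad
J(\alpha^v)\le V\le v+\varepsilon(v)=\mathcal D(\Gamma_v),
\end{equation}
together with a residual formula for $J(\alpha^v)$. It assumes a locally
Lipschitz payoff with polynomial growth conditions, and uniform ellipticity.

The proof in \cite{source}, the only one known to us, is a verification
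argument that rests on three substantial theorems. The weak and strong
formulations of the control problem have the same value
\cite[Proposition~2.1]{Abb26}, which is deduced from
\cite[Section~IV.7]{FS06}. This value is the unique viscosity solution of
the BSB equation with polynomial growth \cite[Theorem~7]{GV02}. Finally,
this solution is classical \cite[Theorem~11]{GV02}, a regularity theorem of
Evans--Krylov type.

Our objective is to prove \eqref{eq:main} with none of these theorems and
without ellipticity. The first equality is immediate, because the penalty
is nonnegative and vanishes for $\Gamma\equiv0$. The last equality and the
residual formula are two readings of one It\^o identity. What remains is a
single inequality: for every control, weak or strong,
\[
\text{payoff}\;+\;\text{penalty for the field }\Gamma_V\;\le\;V .
\]
To obtain it, we apply the same identity to a mollification of $V$. The
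residual of the mollified function is nonpositive, because the dynamics
commute with dilations. The penalty is nonnegative, so Fatou's lemma removes
the mollification, and no uniform estimate on second derivatives is needed.

Most of the ingredients are known. The It\^o identity is the classical
verification computation, carried out in \cite{source} for each of the three
propositions. Producing smooth supersolutions by mollification is Krylov's
idea \cite{Kry00}. We use it in the constant-coefficient form of
\cite[Section~3]{Kry20}. The description of a value function as an envelope
of smooth super- or subsolutions goes back to Fleming and Vermes
\cite{FV89}. Bank and de Feo \cite[Theorem~2.4]{BdF26} assume such a
description to prove duality for nonsmooth value functions, with different
dual functionals. Their attainment result \cite[Theorem~2.2]{BdF26} assumes
a classical solution. The points we have not found in earlier work are the
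use of $\Gamma\equiv0$ and the Fatou argument, which gives
$\mathcal D(\Gamma_V)=V$ with no smoothness assumption on $V$.

We neither use nor reprove the smoothness of $V$ in the elliptic case. Our
definition of $\Gamma_V$ always makes sense, and it agrees with that of
\cite{source} whenever the latter does. The discrete-time and numerical
parts of \cite{source} are separate matters and are not discussed.

\bigskip
Section~\ref{sec:uvm} introduces the model and two elementary properties of
$V$. Section~\ref{sec:control} proves the bounds. Appendix~\ref{app}
contains the routine moment and continuity estimates.

\paragraph{Notation.}
We write $\OO=(0,+\infty)^d$, $\mathbb S^d$ for the symmetric $d\times d$
matrices, and $\mathbf 1$ for the vector of ones. Products, exponentials and
logarithms of vectors are componentwise. The constants $C$ and $m$ may
change from line to line. They may depend on the data and on a fixed
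candidate, but not on the time, the state, the control or the mollification
parameter $\delta$. As in \cite{source}, $\mathcal C^0_{\rm loc,pol}$ is the
set of continuous fields $[0,T)\times\OO\to\mathbb S^d$ that are bounded by
$C_\tau(1+|x|)^m$ on $[0,\tau]\times\OO$ for each $\tau<T$.

\section{The Uncertain Volatility Model}\label{sec:uvm}

Fix $d\ge1$, $T>0$ and $r\ge0$. The following assumptions are in force
throughout.
\begin{itemize}
\item[\textbf{(H1)}] The payoff $g:\OO\to\R$ is locally Lipschitz, and both
$g$ and its a.e.\ gradient have polynomial growth.
\item[\textbf{(H2)}] The set $A\subset\R^{d\times d}$ is nonempty and
compact.
\end{itemize}
In \cite{source}, $A$ is in addition given by bounds on volatilities and
correlations, and $aa^\top$ is positive definite for every $a\in A$.

We allow initial times $t\in[-1,T]$, to leave room for mollification. A
\emph{control starting at $t$} is a progressively measurable $A$-valued
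process $(\alpha_s)_{s\in[t,T]}$ on any filtered probability space that
carries a $d$-dimensional Brownian motion $W$ for its filtration. The set
$\mathcal A^t$ of \emph{strong} controls consists of those defined on the
Wiener space over $[t,T]$, with its augmented canonical filtration.

For $x\in\OO$, the state equation
\begin{equation}\label{eq:state}
dX_s=rX_s\,ds+\diag(X_s)\alpha_s\,dW_s,\qquad X_t=x,
\end{equation}
has the unique solution $X_s=xM_s$, where, with $\alpha^i$ the $i$-th row of
$\alpha$,
\[
M^i_s=\exp\Big(r(s-t)+\int_t^s\alpha^i_u\,dW_u
-\frac12\int_t^s|\alpha^i_u|^2\,du\Big).
\]
With $\beta_s=e^{-r(s-t)}$, the expected payoff and the price are
\[
J(t,x;\alpha)=\E\big[\beta_Tg(X_T)\big],
\qquad
V(t,x)=\sup_{\alpha\in\mathcal A^t}J(t,x;\alpha).
\]
The supremum is over strong controls only, and $V(T,\cdot)=g$.

\begin{lemma}\label{lem:est}
For every $p\ge2$, we have $\E\sup_{s\in[t,T]}|M_s|^p\le C_p$, uniformly in
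$t$ and in the control. Each $J(t,\cdot\,;\alpha)$ is continuous, $V$ has
polynomial growth, and on $[-1,T]\times\OO$,
\begin{equation}\label{eq:holder}
|V(t,x)-V(s,y)|\le C(1+|x|+|y|)^m\big(|x-y|+|t-s|^{1/2}\big).
\end{equation}
\end{lemma}

The routine proof is in Appendix~\ref{app}. The next lemma is the only piece
of dynamic programming that we need. Its proof is the usual covering
argument (see, e.g., \cite{BT11}) in its simplest case.

\begin{lemma}\label{lem:super}
Let $a\in A$ and $-1\le t<t+h\le T$. Let $L$ be the value of $M_{t+h}$ under
the constant control $a$, whose law depends only on $a$ and $h$. Then
\begin{equation}\label{eq:super}
V(t,x)\ge e^{-rh}\,\E\,V(t+h,xL),\qquad x\in\OO.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta>0$. The open sets $\{y:J(t+h,y;\alpha)>V(t+h,y)-\eta\}$, for
$\alpha\in\mathcal A^{t+h}$, cover $\OO$. Extract a countable subcover,
given by controls $\alpha_{(1)},\alpha_{(2)},\dots$, and let $k(y)$ be the
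first index whose set contains $y$. Use $a$ on $[t,t+h)$, and then
$\alpha_{(k(xL))}$ driven by the increments $W_s-W_{t+h}$. This is a control
in $\mathcal A^t$. Since those increments are independent of $L$, its payoff
is
\[
e^{-rh}\,\E\big[J(t+h,y;\alpha_{(k(y))})\big|_{y=xL}\big]
\ge e^{-rh}\,\E\,V(t+h,xL)-\eta .
\]
Let $\eta\downarrow0$.
\end{proof}

\section{A posteriori error control}\label{sec:control}

Let $v$ be continuous on $[0,T)\times\OO$. If $v(t,\cdot)$ has a
second-order expansion at $x$, that is,
$v(t,x+k)=v(t,x)+p^\top k+\frac12k^\top Qk+o(|k|^2)$ with
$Q\in\mathbb S^d$, we set
\[
\Gamma_v(t,x)=\tfrac12\diag(x)\,Q\,\diag(x).
\]
At all other points we set $\Gamma_v(t,x)=0$. This field is Borel, because
$p$ and $Q$ are limits of difference quotients and the expansion can be
tested on rational $k$. If $v$ is twice differentiable in $x$, then
$Q=\nabla_x^2v$ and $\Gamma_v$ is the field of \cite{source}.

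For $\gamma\in\mathbb S^d$ and $a\in A$, let
\[
H^\star[\gamma]=\max_{a'\in A}\Tr[\gamma a'a'^\top],
\qquad
F(\gamma,a)=H^\star[\gamma]-\Tr[\gamma aa^\top].
\]
The function $F$ is continuous and nonnegative, and
$|H^\star[\gamma]|+F(\gamma,a)\le C\|\gamma\|$. In particular $F(0,a)=0$.

Given $(t,x)\in[0,T]\times\OO$, a control $\alpha$ starting at $t$, and a
Borel field $\Gamma:[0,T)\times\OO\to\mathbb S^d$, the penalty and the dual
value are
\[
P(\Gamma;\alpha)=\E\int_t^T\beta_sF\big(\Gamma(s,X_s),\alpha_s\big)\,ds
\in[0,+\infty],
\qquad
\mathcal D(\Gamma)(t,x)=\sup_{\alpha\in\mathcal A^t}
\big\{J(\alpha)+P(\Gamma;\alpha)\big\}.
\]
Here and below, $(t,x)$ is omitted from $J$, $P$ and similar quantities.

\subsection{Smooth candidates}

Let $\mathfrak V$ be the set of continuous functions $v$ on $[0,T]\times\OO$
that are $\mathcal C^{1,2}$ on $[0,T)\times\OO$ and satisfy there
\begin{equation}\label{eq:class}
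|v(t,x)|+\sqrt{T-t}\,\big(|\partial_tv(t,x)|+\|\Gamma_v(t,x)\|\big)
\le C(1+|x|)^m .
\end{equation}
This contains the class of admissible candidates of \cite{source}. For
$v\in\mathfrak V$, define the BSB residual, its expected total under a
control, and the correction:
\begin{align*}
\mathcal R(v)&=\partial_tv+r\big(x^\top\nabla_xv-v\big)+H^\star[\Gamma_v],\\
\mathcal E(v;\alpha)&=\E\Big[\beta_T\big(g(X_T)-v(T,X_T)\big)
+\int_t^T\beta_s\mathcal R(v)(s,X_s)\,ds\Big],\\
\varepsilon(v)(t,x)&=\sup_{\alpha\in\mathcal A^t}\mathcal E(v;\alpha).
\end{align*}

\begin{lemma}\label{lem:ito}
Let $v\in\mathfrak V$ and $(t,x)\in[0,T]\times\OO$. For every control
$\alpha$ starting at $t$ and every $\tau\in[t,T]$,
\begin{equation}\label{eq:ito}
\E\big[\beta_\tau v(\tau,X_\tau)\big]
=v(t,x)+\E\int_t^\tau\beta_s
\Big(\mathcal R(v)(s,X_s)-F\big(\Gamma_v(s,X_s),\alpha_s\big)\Big)\,ds .
\end{equation}
Moreover, $\mathcal E(v;\alpha)$ and $P(\Gamma_v;\alpha)$ are bounded
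uniformly in $\alpha$, and
\begin{equation}\label{eq:id}
J(\alpha)+P(\Gamma_v;\alpha)=v(t,x)+\mathcal E(v;\alpha).
\end{equation}
\end{lemma}

\begin{proof}
The only term of $\mathcal R(v)$ that \eqref{eq:class} does not bound
directly is the gradient term. As in \cite[Lemma~3.1]{source}, we use
Taylor's formula for it. Applied to $\lambda\mapsto v(s,\lambda y)$, it
gives, for some $\lambda\in(1,2)$,
\[
y^\top\nabla_xv(s,y)=v(s,2y)-v(s,y)
-\lambda^{-2}\,\mathbf 1^\top\Gamma_v(s,\lambda y)\,\mathbf 1 .
\]
Hence
\begin{equation}\label{eq:dom}
|\mathcal R(v)(s,y)|+F\big(\Gamma_v(s,y),a\big)
\le C(1+|y|)^m(T-s)^{-1/2}.
\end{equation}
With Lemma~\ref{lem:est}, this gives absolute integrability and the uniform
bounds.

By It\^o's formula, the drift of $\beta_sv(s,X_s)$ is the integrand in
\eqref{eq:ito}. Let $\tau_n$ be the minimum of $\tau-(\tau-t)/n$ and the
first time at which $|\log X_s|\ge n$. Up to $\tau_n$ the stochastic
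integral has a bounded integrand, so \eqref{eq:ito} holds with $\tau_n$ in
place of $\tau$. As $n\to\infty$ we have $\tau_n\to\tau$, and both sides
converge by dominated convergence, using \eqref{eq:class}, \eqref{eq:dom}
and Lemma~\ref{lem:est}. For \eqref{eq:id}, take $\tau=T$ and add
$\E[\beta_T(g(X_T)-v(T,X_T))]$ to both sides.
\end{proof}

We now turn $V$ itself into a candidate. Fix a smooth probability density
$\zeta$ with compact support in $(0,1)\times(-1,1)^d$. For $f$ continuous on
$[-1,T]\times\OO$ and $0<\delta\le1$, set
\[
f_\delta(t,x)=\int f\big(t-\delta^5\theta,\,xe^{\delta z}\big)\,
\zeta(\theta,z)\,d\theta\,dz,
\qquad (t,x)\in[0,T]\times\OO .
\]
The time scale $\delta^5$ is chosen so that its square root is
$o(\delta^2)$.

\begin{lemma}\label{lem:moll}
The function $V_\delta$ belongs to $\mathfrak V$, and:
\begin{itemize}
\item[(a)] $|V_\delta(t,x)-V(t,x)|\le C\delta(1+|x|)^m$ on
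$[0,T]\times\OO$;
\item[(b)] $\mathcal R(V_\delta)\le0$ on $[0,T)\times\OO$;
\item[(c)] $\Gamma_{V_\delta}(t,x)\to\Gamma_V(t,x)$ as $\delta\downarrow0$,
whenever $t<T$ and $V(t,\cdot)$ has a second-order expansion at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
In the variables $t$ and $y=\log x$, the function $f_\delta$ is a
convolution with a smooth kernel, and
$\Gamma_{f_\delta}=\frac12\big(\nabla_y^2f_\delta-\diag(\nabla_yf_\delta)\big)$.
Differentiating the kernel gives
\begin{equation}\label{eq:kernel}
\delta^5|\partial_tf_\delta(t,x)|+\delta^2\|\Gamma_{f_\delta}(t,x)\|
\le C\sup_{(\theta,z)\in\operatorname{supp}\zeta}
\big|f\big(t-\delta^5\theta,xe^{\delta z}\big)\big| .
\end{equation}
Since $V$ has polynomial growth, $V_\delta\in\mathfrak V$.

(a) This follows from \eqref{eq:holder}, because
$|xe^{\delta z}-x|\le C\delta|x|$.

(b) Fix $(t,x)$ with $t<T$, and $a\in A$. Write \eqref{eq:super} at the
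point $(t-\delta^5\theta,xe^{\delta z})$ and integrate against $\zeta$. The
law of $L$ does not depend on that point, so
\[
V_\delta(t,x)\ge e^{-rh}\,\E\,V_\delta(t+h,xL),\qquad 0<h\le T-t .
\]
Thus the expected integral in \eqref{eq:ito} is nonpositive for
$v=V_\delta$, $\alpha\equiv a$ and $\tau=t+h$. Divide it by $h$ and let
$h\downarrow0$. By continuity and \eqref{eq:dom},
\[
\mathcal R(V_\delta)(t,x)\le F\big(\Gamma_{V_\delta}(t,x),a\big).
\]
The right-hand side vanishes when $a$ attains the maximum defining
$H^\star[\Gamma_{V_\delta}(t,x)]$.

(c) Let $q$ be the second-order Taylor polynomial of $V(t,\cdot)$ at $x$,
viewed as a function independent of time, and let $f=V-q$. By
\eqref{eq:holder} and the expansion, the supremum in \eqref{eq:kernel} is
$O(\delta^{5/2})+o(\delta^2)$. Hence $\Gamma_{f_\delta}(t,x)\to0$. Also
$q_\delta$ is a polynomial of degree at most two whose coefficients tend to
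those of $q$. So
$\Gamma_{q_\delta}(t,x)\to\Gamma_q(t,x)=\Gamma_V(t,x)$, and we conclude from
$V_\delta=f_\delta+q_\delta$.
\end{proof}

\subsection{Dual representation}

The next three propositions contain those with the same numbers in
\cite{source}.

\begin{proposition}[Dual representation]\label{prop:dual}
Assume {\rm(H1)--(H2)} and let $(t,x)\in[0,T]\times\OO$. Every control
$\alpha$ starting at $t$, strong or not, satisfies
\begin{equation}\label{eq:key}
J(\alpha)+P(\Gamma_V;\alpha)\le V(t,x).
\end{equation}
Furthermore,
\[
V(t,x)=\min_{\Gamma\in\mathcal C^0_{\rm loc,pol}}\mathcal D(\Gamma)(t,x)
=\mathcal D(\Gamma_V)(t,x).
\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:id} to $V_\delta$. By Lemma~\ref{lem:moll}(a),(b), the
identity $V(T,\cdot)=g$, and the moment bound,
\[
J(\alpha)+P(\Gamma_{V_\delta};\alpha)
\le V_\delta(t,x)+\E\big|g(X_T)-V_\delta(T,X_T)\big|
\le V(t,x)+C\delta(1+|x|)^m .
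\]
At every point of $[0,T)\times\OO$ and for every $a\in A$,
\[
F(\Gamma_V,a)\le\liminf_{n\to\infty}F(\Gamma_{V_{1/n}},a).
\]
Indeed, either Lemma~\ref{lem:moll}(c) applies, or the left-hand side is
zero. Fatou's lemma now gives \eqref{eq:key}.

Since $P\ge0$, we have $V\le\mathcal D(\Gamma)$ for every Borel field
$\Gamma$. Equality holds for $\Gamma\equiv0$, because $P(0;\alpha)=0$. It
holds for $\Gamma=\Gamma_V$ by \eqref{eq:key}.
\end{proof}

\subsection{Primal-dual bounds induced by a smooth candidate}

\begin{proposition}[Residual form of the dual bound]\label{prop:upper}
Assume {\rm(H1)--(H2)} and let $v\in\mathfrak V$. On $[0,T]\times\OO$, the
correction $\varepsilon(v)$ is finite and
\[
V\le\mathcal D(\Gamma_v)=v+\varepsilon(v).
\]
\end{proposition}

\begin{proof}
Take the supremum over $\mathcal A^t$ in \eqref{eq:id}, and use $P\ge0$.
\end{proof}

For $v\in\mathfrak V$, let $a^v:[0,T]\times\OO\to A$ be any Borel map such
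that $a^v(s,y)$ attains the maximum defining $H^\star[\Gamma_v(s,y)]$ when
$s<T$. The associated closed-loop equation is
\begin{equation}\label{eq:loop}
dX_s=rX_s\,ds+\diag(X_s)\,a^v(s,X_s)\,dW_s,\qquad X_t=x .
\end{equation}

\begin{proposition}[Two-sided bound]\label{prop:bracket}
Assume {\rm(H1)--(H2)}, and let $v\in\mathfrak V$ and
$(t,x)\in[0,T)\times\OO$. For every weak solution $X$ of \eqref{eq:loop},
with $\alpha^v_s=a^v(s,X_s)$,
\[
v(t,x)+\mathcal E(v;\alpha^v)
=\E\big[e^{-r(T-t)}g(X_T)\big]
\le V(t,x)
\le v(t,x)+\varepsilon(v)(t,x)
=\mathcal D(\Gamma_v)(t,x).
\]
\end{proposition}

\begin{proof}
The process $\alpha^v$ is a control starting at $t$, and $X$ is the
corresponding solution of \eqref{eq:state}. By the choice of $a^v$, we have
$P(\Gamma_v;\alpha^v)=0$, so the first equality is \eqref{eq:id}. The first
inequality follows from \eqref{eq:key} and $P\ge0$. The rest is
Proposition~\ref{prop:upper}.
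\end{proof}

\begin{remark}
Like its counterpart in \cite{source}, Proposition~\ref{prop:bracket} is a
statement about every weak solution. The existence of one is a separate
question, which \cite{source} settles under ellipticity by Krylov's
existence theorem. We make no existence claim in the degenerate case.
\end{remark}

\begin{remark}
Dropping the penalty in \eqref{eq:key} shows that weak and strong controls
have the same value. This fact, an input in \cite{source}, is here a
by-product.
\end{remark}

\begin{remark}
Ellipticity fails for ordinary parameters. With three assets and all
correlations allowed to range over $[-\frac12,\frac12]$, the singular
correlation matrix with off-diagonal entries $-\frac12$ is admissible.
Without ellipticity, $V$ need not be differentiable. For two perfectly
correlated assets with the same known volatility and $g(x)=(x^2-x^1)^+$, one
has $V(t,\cdot)=g$ for all $t$. The propositions above cover both examples.
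\end{remark}

\appendix

\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The process $(M^i_s)^p$ is the stochastic exponential of
$p\int\alpha^i\,dW$, whose expectation is at most one, times the bounded
factor $\exp\big(pr(s-t)+\frac12p(p-1)\int_t^s|\alpha^i_u|^2du\big)$. So
$\E(M^i_s)^p\le C_p$. Since $\alpha$ is bounded, $\beta M^i$ is a
martingale, and Doob's inequality gives the moment bound. The polynomial
growth of $V$ follows. The equation for $M$ and It\^o's isometry then give
$\E|M_s-M_u|^2\le C|s-u|$.

As $\OO$ is convex, (H1) implies
$|g(x)-g(y)|\le C(1+|x|+|y|)^m|x-y|$. With the moment bound, this gives the
continuity of $J(t,\cdot\,;\alpha)$.

Shifting time, and extending controls by a constant, we can write
\[
V(t,x)=\sup_\alpha\;e^{-r(T-t)}\,\E\,g\big(xM_{T-t}\big),
\]
where $M_0=\mathbf 1$ and $\alpha$ ranges over the strong controls on
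$[0,T+1]$. This set does not depend on $(t,x)$. For each such $\alpha$,
\[
|xM_{T-t}-yM_{T-s}|\le|x-y|\,|M_{T-t}|+|y|\,|M_{T-t}-M_{T-s}| .
\]
The Cauchy--Schwarz inequality, the bounds above and the Lipschitz
continuity of the discount factor show that the expression under the
supremum satisfies \eqref{eq:holder}, uniformly in $\alpha$. Hence so does
$V$.
\end{proof}

\end{document}
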